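# THE EXACT PRIMAL COMPLEXITY OF ALTERNATING DIRECTION METHODS WITH ONE STRONGLY CONVEX TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Alternating Minimization Algorithm (AMA) and the Alternating Direction Method of Multipliers (ADMM) differ by a quadratic penalty in the first subproblem. We determine what this penalty is worth when the first objective term is strongly convex. For every number of iterations and every cap on the penalty, we compute the smallest dimension-independent bound on the primal error that a deterministic method can guarantee. The penalty in the second subproblem is unrestricted. An explicit algorithm attains the bound, and a family of quadratic programs shows that it cannot be lowered. Without a penalty, the error of Fast AMA can be halved asymptotically, and no more. A penalty gains a further factor of at most two, and the gain stops when the normalized penalty reaches 3.

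## 1. Introduction

We study the best accuracy that splitting methods can achieve on

$$\begin{array}{ll}\text{minimize} & H(u)+G(v)\\ \text{subject to} & Au+Bv=b,\end{array}\tag{1}$$

where $H$ is strongly convex with modulus $\sigma$, $G$ is convex, and $\|A\|^2\le\rho$.

Goldstein, O'Donoghue, Setzer and Baraniuk [1] accelerated two methods for (1). In AMA, the step that updates $u$ minimizes the ordinary Lagrangian. In ADMM it minimizes the augmented Lagrangian, which often costs more. Under the respective hypotheses of [1], both accelerated methods have dual error $O(1/N^2)$ after $N$ iterations, and this yields an $O(1/N)$ approximation of the solution $u^\star$. Since the orders agree, these bounds do not say whether the augmented step is more powerful, or how much either method can be improved.

We answer both questions for the primal error. Suppose the initial multiplier is within distance $R$ of an optimal one, and the penalty in the $u$-step may not exceed $\tau\in[0,\infty]$. Put

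$$t=\frac{\tau\rho}{\sigma},\qquad m_k=\min\Big\{\sqrt{1+t},\;2-\frac1k\Big\},\qquad \beta_0=0,\quad \beta_k=m_k+\sqrt{m_k^2+\beta_{k-1}^2}.\tag{2}$$

We prove that the best error $\|\hat u-u^\star\|$ that a deterministic method can guarantee in all dimensions, using $N$ such steps, is exactly

$$\frac{\sqrt\rho\,R}{\sigma\,\beta_N}.\tag{3}$$

The $v$-steps may use any penalty. One $v$-step per iteration suffices, and additional ones do not help. Table 1 lists the resulting constants.

**Table 1.** Asymptotic constant $c$ in the error bound $c\sqrt\rho R/(\sigma N)$.

| Method | Normalized penalty in the $u$-step | $c$ |
|---|---|---|
| Fast AMA [1, 2] | $0$ | $2$ |
| OptISTA [3] on the dual, through its dual gap | $0$ | $\sqrt2$ |
| Optimal method | $0$ | $1$ |
| Optimal method | at most $t$, where $t\le3$ | $(1+t)^{-1/2}$ |
| Optimal method | at most $t$, where $3\le t\le\infty$ | $1/2$ |

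The saturation at $t=3$ is exact. For every $N$, penalties below $3\sigma/\rho$ in the $u$-step are as powerful as arbitrary ones.

### 1.1. Structure of this Paper

Section 2 reviews the known bounds. Section 3 presents a method that attains (3), and Section 4 proves the matching lower bound. Section 5 shows that Fast AMA really does lose a factor of two. Section 6 discusses related methods and the limits of the results.

### 1.2. Terminology and Notation

All spaces are Euclidean. We write $\iota_K$ for the indicator function of a closed convex set $K$, and $\Pi_K$ for the projection onto it. Fix $\sigma,\rho,R>0$.

**Assumption 1.** *The functions $H-\frac\sigma2\|\cdot\|^2$ and $G$ are closed, proper and convex, and $\|A\|^2\le\rho$. For a given $\lambda_0$, there is a triple $(u^\star,v^\star,\lambda^\star)$ with*

$$Au^\star+Bv^\star=b,\quad A^T\lambda^\star\in\partial H(u^\star),\quad B^T\lambda^\star\in\partial G(v^\star),\quad \|\lambda_0-\lambda^\star\|\le R.$$

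*The minimum in (5) below is always attained.*

In the proofs we take $\sigma=\rho=1$. To reach this case, use $\sqrt\sigma\,u$ as the variable and divide the constraint by $\sqrt{\rho/\sigma}$. Multipliers are then multiplied by $\sqrt{\rho/\sigma}$ and penalties by $\rho/\sigma$, so the cap $\tau$ becomes $t$.

### 1.3. Alternating Direction Methods

A *$u$-step* and a *$v$-step* are, respectively, the computations

$$U(\lambda,p)=\operatorname*{argmin}_u\; H(u)-\langle\lambda,Au\rangle+\tfrac p2\|Au\|^2,\qquad p\ge0,\tag{4}$$

$$V(\lambda,q)\in\operatorname*{argmin}_v\; G(v)-\langle\lambda,Bv\rangle+\tfrac q2\|Bv\|^2,\qquad q>0.\tag{5}$$

After the square is expanded, every subproblem of AMA or ADMM has one of these forms.

An *$(N,M,\tau)$-method* is any deterministic procedure that takes at most $N$ $u$-steps, all with $p\le\tau$, and at most $M$ $v$-steps, and then outputs a vector $\hat u$. It knows $A,B,b,\lambda_0,\sigma,\rho$ and $R$. It learns about $H$ and $G$ only from the minimizers returned and the function values at those minimizers. The order of the steps, their arguments and the output may depend on all earlier answers in any way.

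This definition allows momentum, restarts and adaptive penalties, and it covers all the variants of AMA and ADMM in [1]. Methods of AMA type correspond to $\tau=0$.

## 2. Optimal Methods for the Dual Problem

Tseng [4] identified AMA with forward-backward splitting on the dual of (1). Fast AMA applies FISTA [5] instead. We list it with the iterations numbered from 1.

**Algorithm 1** Fast AMA [1]

**Require:** $\hat\lambda_1=\lambda_0$, $\alpha_1=1$, $0<q\le\sigma/\rho$

**for** $k=1,2,\dots$ **do**

1. $u_k=\operatorname{argmin}_u H(u)-\langle\hat\lambda_k,Au\rangle$
2. $v_k\in\operatorname{argmin}_v G(v)-\langle\hat\lambda_k,Bv\rangle+\frac q2\|b-Au_k-Bv\|^2$
3. $\lambda_k=\hat\lambda_k+q(b-Au_k-Bv_k)$
4. $\alpha_{k+1}=\big(1+\sqrt{1+4\alpha_k^2}\big)/2$
5. $\hat\lambda_{k+1}=\lambda_k+\frac{\alpha_k-1}{\alpha_{k+1}}(\lambda_k-\lambda_{k-1})$

**end for**

The dual gap at $\lambda$ is at least $\frac\sigma2\|U(\lambda,0)-u^\star\|^2$. With $q=\sigma/\rho$, the FISTA bound therefore gives

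$$\|U(\lambda_N,0)-u^\star\|\le\frac{2\sqrt\rho R}{\sigma(N+1)},$$

as observed by Beck and Teboulle [2].

The dual gap itself is well understood. The optimized gradient method (OGM) of Kim and Fessler [6] asymptotically halves the FISTA bound on smooth problems, and Drori [7] proved it exactly optimal. Jang, Das Gupta and Ryu [3] obtained the composite counterpart, OptISTA. Applied to the dual of (1), it gives the constant $\sqrt2$ in Table 1. This is the best earlier primal guarantee we know for unaugmented $u$-steps.

These results do not settle the primal problem. A lower bound on the dual gap does not bound the primal error from below, and a method need not output a point of the form $U(\lambda,0)$.

## 3. Global Convergence Bounds for an Optimal Method

With $m_k$ and $\beta_k$ from (2), define

$$w_k=m_k\beta_k,\qquad \kappa_k=2\beta_k-w_k-2,\qquad \Gamma_k=\tfrac12\kappa_k\beta_k.$$

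Algorithm 2 keeps two multipliers, one for each subproblem.

**Algorithm 2** Optimal Alternating Direction Method

**Require:** $z_0=\lambda_0$, any $v_0$, $s=\sigma/\rho$, $p_k=s(m_k^2-1)$

**for** $k=1,2,\dots$ **do**

1. $\hat\lambda_k=z_{k-1}+(\beta_{k-1}/\beta_k)^2(\lambda_{k-1}-z_{k-1})$
2. $u_k=\operatorname{argmin}_u H(u)-\langle\hat\lambda_k,Au\rangle+\frac{p_k}2\|b-Au-Bv_{k-1}\|^2$
3. $\hat r_k=b-Au_k-Bv_{k-1}$, and $\hat z_k=z_{k-1}+s(w_k-\beta_k)\hat r_k$
4. $v_k\in\operatorname{argmin}_v G(v)-\langle\hat z_k,Bv\rangle+\frac{s\beta_k}2\|b-Au_k-Bv\|^2$
5. $r_k=b-Au_k-Bv_k$, and $z_k=\hat z_k+s\beta_kr_k$
6. $\lambda_k=\hat\lambda_k+p_k\hat r_k+sr_k$

**end for**

After $N$ iterations, form the averages

$$\bar u=\frac{u_N}{2}+\sum_{k=1}^N\frac{w_k}{\beta_N^2}u_k,\qquad \bar v=\Big(1-\frac{\Gamma_N}{\beta_N^2}\Big)v_N+\sum_{k=1}^{N-1}\frac{\Gamma_{k+1}-\Gamma_k}{\beta_N^2}v_k,$$

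and output

$$\hat u_N=\bar u+\rho^{-1}A^T(b-A\bar u-B\bar v).\tag{6}$$

The penalties satisfy $0\le p_k\le\tau$ and $p_k<3\sigma/\rho$. Because $m_1=1$, the choice of $v_0$ has no effect. The iteration uses neither $N$ nor $R$, and the sums in (6) can be accumulated as it runs.

### 3.1. Preliminary Results

Let $m=\sqrt{1+t}$, and let $k_0\in\{1,2,\dots,\infty\}$ be the supremum of the integers $k\geq 1$ with $2-1/k\le m$. Thus $m_k=2-1/k$ for $k\le k_0$, and $m_k=m$ afterwards.

**Lemma 1.** *The parameters have the following properties.*

1. *$\beta_k^2-\beta_{k-1}^2=2w_k$ and $w_k\ge\beta_k\ge2m_k$.*
2. *If $k\le k_0$, then $\beta_k=2k$, $w_k=\beta_k+\beta_{k-1}$ and $\kappa_k=0$.*
3. *$\kappa_k\ge0$, $0=\Gamma_1\le\Gamma_2\le\cdots$, and $\Gamma_k\le\beta_k^2$.*
4. *$\beta_N\ge N\min\{m,2\}$, and $\beta_N/N\to\min\{m,2\}$.*

*Proof.* The number $\beta_k$ is the larger root of $x^2-2m_kx=\beta_{k-1}^2$, and $m_k\ge1$. This gives (1). Statement (2) follows by induction from $(2k)^2-2(2-1/k)(2k)=(2k-2)^2$.

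If $k_0=\infty$, statements (3) and (4) follow from (2). Otherwise $1\le m<2-1/(k_0+1)$, so $x=2/(2-m)$ lies in $[2,2k_0+2)$. Hence

$$x^2-2mx=(x-2)^2<\beta_{k_0}^2,$$

which implies $x<\beta_{k_0+1}$. For $k>k_0$, the quantity $\kappa_k=(2-m)\beta_k-2$ is therefore positive, increasing and at most $2\beta_k$. This proves (3). Finally, for $k>k_0$ the increments $\beta_k-\beta_{k-1}$ are at least $m$ and tend to $m$, which proves (4). □

For the rest of this section let $\sigma=\rho=1$. We may also assume $\lambda^\star=0$. Indeed, subtracting $\langle\lambda^\star,Au\rangle$ from $H$ and $\langle\lambda^\star,Bv\rangle$ from $G$ translates all multipliers and leaves the primal iterates unchanged.

Set $x_k=\hat\lambda_k+p_k\hat r_k$. The optimality conditions for Steps 2 and 4 are

$$A^Tx_k\in\partial H(u_k),\qquad B^Tz_k\in\partial G(v_k)\qquad(k\ge1).\tag{7}$$

With $Q=(I-A^TA)^{1/2}$, define

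$$a_k=A(u_k-u^\star),\qquad h_k=Q(u_k-u^\star),\qquad g_k=B(v_k-v^\star).$$

Then $\|u_k-u^\star\|^2=\|a_k\|^2+\|h_k\|^2$. Define also

$$F_k=H(u^\star)-H(u_k)+\langle x_k,a_k\rangle,\qquad E_k=\|z_k\|^2+\beta_k^2\big(F_k-\tfrac12\|a_k\|^2\big),$$

and $E_0=\|z_0\|^2$. Strong convexity gives $F_k\ge\frac12\|u_k-u^\star\|^2$, so

$$E_k\ge\tfrac12\beta_k^2\|h_k\|^2.\tag{8}$$

**Lemma 2.** *For every $k\ge1$,*

$$E_k+w_k\|h_k\|^2+(\beta_k^2-\Gamma_k)\|g_k\|^2\le E_{k-1}+(\beta_{k-1}^2-\Gamma_k)\|g_{k-1}\|^2.$$

*Proof.* Write $w,\beta,\kappa,\Gamma$ for the parameters with index $k$. Put

$$y=a_k+g_{k-1}=-\hat r_k,\qquad \delta=g_k-g_{k-1}.$$

When $k=1$, terms with the factor $\beta_0^2=0$ are omitted.

Strong convexity of $H$, based first at $u^\star$ and then at $u_{k-1}$, gives

$$\begin{aligned}-F_k+\langle a_k,x_k\rangle&\ge\tfrac12\|a_k\|^2+\tfrac12\|h_k\|^2,\\ F_{k-1}-F_k+\langle a_k,x_k-x_{k-1}\rangle&\ge\tfrac12\|a_k-a_{k-1}\|^2.\end{aligned}$$

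Multiply these by $2w$ and $\beta_{k-1}^2$, respectively, and add. Since $2w+\beta_{k-1}^2=\beta^2$, the result is

$$E_k-E_{k-1}+w\|h_k\|^2\le\|z_k\|^2-\|z_{k-1}\|^2+\langle a_k,X\rangle,\tag{9}$$

where $X=\beta^2(x_k-a_k)-\beta_{k-1}^2(x_{k-1}-a_{k-1})$.

Step 6 gives $\lambda_{k-1}=x_{k-1}-a_{k-1}-g_{k-1}$ for $k\ge2$. Step 1 and the identity $\beta^2p_k=w^2-\beta^2$ give

$$\beta^2x_k=\beta_{k-1}^2\lambda_{k-1}+2wz_{k-1}-(w^2-\beta^2)y.$$

Consequently $X=2w(z_{k-1}+g_{k-1})-w^2y$. Substituting $a_k=y-g_{k-1}$, we obtain

$$\begin{aligned}\langle a_k,X\rangle={}&\|z_{k-1}\|^2-\|z_{k-1}-wy\|^2-2w\langle g_{k-1},z_{k-1}\rangle\\&+(w+2)\langle g_{k-1},wy\rangle-2w\|g_{k-1}\|^2.\end{aligned}$$

Steps 3 and 5 say that $z_{k-1}-wy=z_k+\beta\delta$. Eliminating $wy$ turns (9) into

$$E_k-E_{k-1}+w\|h_k\|^2\le-T_1-T_2,\tag{10}$$

where

$$\begin{aligned}T_1&=2\beta\langle g_k,z_k\rangle+(w-2)\langle g_{k-1},z_{k-1}\rangle-\kappa\langle g_{k-1},z_k\rangle,\\ T_2&=\beta^2\|\delta\|^2+(w+2)\beta\langle g_{k-1},\delta\rangle+2w\|g_{k-1}\|^2.\end{aligned}$$

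We claim that $T_1\ge0$. By (7) and monotonicity, $\langle g_j,z_j\rangle\ge0$ for $j\ge1$. This settles $k=1$, where $w=2$ and $\kappa=0$. For $k\ge2$, add the subgradient inequalities

$$\begin{aligned}G(v_{k-1})&\ge G(v_k)+\langle z_k,g_{k-1}-g_k\rangle,\\ G(v^\star)&\ge G(v_{k-1})-\langle z_{k-1},g_{k-1}\rangle,\\ G(v_k)&\ge G(v^\star).\end{aligned}$$

They give $\langle g_{k-1},z_k\rangle\le\langle g_k,z_k\rangle+\langle g_{k-1},z_{k-1}\rangle$. Since $\kappa\ge0$ and $w\ge\beta$,

$$T_1\ge(w+2)\langle g_k,z_k\rangle+2(w-\beta)\langle g_{k-1},z_{k-1}\rangle\ge0.$$

For $T_2$, use $(w+2)\beta=2(\beta^2-\Gamma)$ and $2\langle g_{k-1},\delta\rangle=\|g_k\|^2-\|g_{k-1}\|^2-\|\delta\|^2$. These yield

$$T_2=\Gamma\|\delta\|^2+(\beta^2-\Gamma)\|g_k\|^2-(\beta_{k-1}^2-\Gamma)\|g_{k-1}\|^2.$$

As $\Gamma\ge0$, the lemma follows from (10). □

The proof needs $\kappa_k\ge0$, which is equivalent to $\beta_k\le\beta_{k-1}+2$. This is where the threshold $t=3$ enters.

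### 3.2. Convergence Results

**Theorem 1.** *Under Assumption 1, the output (6) of Algorithm 2 satisfies, for every $N\ge1$,*

$$\|\hat u_N-u^\star\|\le\frac{\sqrt\rho\,\|\lambda_0-\lambda^\star\|}{\sigma\beta_N}.$$

*Proof.* Sum Lemma 2 over $k=1,\dots,N$. The coefficient of $\|g_0\|^2$ is zero. Applying (8) to $E_N$, we get

$$\frac{\beta_N^2}2\|h_N\|^2+\sum_{k=1}^Nw_k\|h_k\|^2+(\beta_N^2-\Gamma_N)\|g_N\|^2+\sum_{k=1}^{N-1}(\Gamma_{k+1}-\Gamma_k)\|g_k\|^2\le\|z_0\|^2.$$

By Lemma 1, all the coefficients are nonnegative. Those of the $h_k$ sum to $\beta_N^2$, and so do those of the $g_k$. With $\bar h=Q(\bar u-u^\star)$ and $\bar g=B(\bar v-v^\star)$, Jensen's inequality gives

$$\beta_N^2\big(\|\bar h\|^2+\|\bar g\|^2\big)\le\|z_0\|^2.$$

Since $b=Au^\star+Bv^\star$, formula (6) reads $\hat u_N-u^\star=Q\bar h-A^T\bar g$. The block matrix $[\,Q\;\;{-A^T}\,]$ has norm one, because $Q^2+A^TA=I$. Hence $\|\hat u_N-u^\star\|\le\|z_0\|/\beta_N$. Undoing the normalization completes the proof. □

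## 4. A Matching Lower Bound

The hard problems ask for the projection of a point onto the intersection of a simplex and a subspace. The solution is the last vertex of the simplex, and each $u$-step uncovers at most one new vertex.

### 4.1. Preliminary Results

Let $\sigma=\rho=1$ and $n=\min\{k_0,N\}$. We first define some positive numbers by backward recursion. Set $D_N=1$. For $k=N,\dots,n+1$, put

$$d_k=\frac{D_k}{1-m/\beta_k},\qquad \xi_k^2=\frac{d_k}{w_k},\qquad D_{k-1}=d_k.\tag{11}$$

For $k=n,\dots,1$, put

$$d_k=\frac{D_k}{1-1/\beta_k},\qquad \eta_k^2=\frac{d_k}{\beta_k},\qquad \xi_k^2=\frac{d_k}{\beta_{k-1}},\qquad D_{k-1}=d_k+\xi_k^2,\tag{12}$$

except that $\xi_1>0$ is a free parameter. None of the $d_k$ depends on $\xi_1$. These definitions give

$$d_k=D_k+m^2\xi_k^2\quad(k>n),\qquad d_k=D_k+\eta_k^2\quad(k\le n).\tag{13}$$

Set $\xi_{N+1}=1$, and for $1\le k\le N+1$ let

$$\gamma_k=\sum_{j=\max\{k,\,n+1\}}^{N}m^2\xi_j^2,$$

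where an empty sum is zero.

Take orthonormal vectors $e_1,\dots,e_{N+1},e'_1,\dots,e'_n$, which we call the *frame*. Let $f_k=\xi_ke_k+\eta_ke'_k$ for $k\le n$, and $f_k=0$ for $k>n$. Define

$$y_k=\xi_ke_k+\sum_{i<k}f_i,\qquad K=\operatorname{conv}\{y_1,\dots,y_{N+1}\},\qquad C=\operatorname{span}\{f_1,\dots,f_n,e_{N+1}\}.$$

The $y_k$ are linearly independent. Let $c$ be the vector in their span with $\langle c,y_k\rangle=\gamma_k$ for all $k$. Its coordinates in the frame do not depend on which frame is chosen. Our problem is

$$H(u)=\tfrac12\|u\|^2-\langle c,u\rangle+\iota_K(u),\qquad G=\iota_C,\qquad u-v=0,\tag{14}$$

with $\lambda_0=0$. Its subproblems are projections:

$$U(\lambda,p)=\Pi_K\Big(\frac{c+\lambda}{1+p}\Big),\qquad V(\lambda,q)=-\frac1q\Pi_C\lambda.$$

**Lemma 3.** *Problem (14) has the solution $u^\star=v^\star=y_{N+1}$, with a multiplier satisfying*

$$\|\lambda^\star\|^2=\beta_N^2+d_1^2/\xi_1^2.$$

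*Proof.* The point $u^\star$ lies in $K\cap C$. Let

$$\lambda^\star=-\sum_{k=1}^N\frac{d_k}{\xi_k}e_k+\sum_{k=1}^n\frac{d_k}{\eta_k}e'_k.$$

This vector is orthogonal to $C$, so $-\lambda^\star\in\partial G(u^\star)$. Also $\langle\lambda^\star,y_k-u^\star\rangle=-d_k$ for $k\le N$. Direct calculation gives

$$\langle u^\star,u^\star-y_k\rangle=\begin{cases}1,&n<k\le N,\\ 1+\eta_k^2+\sum_{k<j\le n}(\xi_j^2+\eta_j^2),&k\le n.\end{cases}$$

By (11)–(13), both expressions equal $d_k-\gamma_k$. Therefore

$$\langle\lambda^\star-u^\star+c,\;y_k-u^\star\rangle=0$$

at every vertex of $K$, and $\lambda^\star\in\partial H(u^\star)$.

To compute the norm, we check that

$$\beta_k^2D_k-\beta_{k-1}^2D_{k-1}=w_kd_k\qquad(1\le k\le N).\tag{15}$$

For $k>n$, the left side is $d_k(\beta_k^2-m\beta_k-\beta_{k-1}^2)$. For $k\le n$, including $k=1$, it is $d_k(\beta_k^2-\beta_k-\beta_{k-1}^2-\beta_{k-1})$. By Lemma 1, both equal $d_k(2w_k-w_k)$.

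By (11) and (12), the terms with index $k$ contribute $w_kd_k$ to $\|\lambda^\star\|^2$, with an additional $d_1^2/\xi_1^2$ when $k=1$. Summing (15) gives the result. □

**Lemma 4.** *Let $1\le k\le N$ and $0\le p\le t$. If $\lambda$ is orthogonal to every frame vector of index at least $k$, then*

$$U(\lambda,p)\in\operatorname{conv}\{y_1,\dots,y_k\}.$$

*Proof.* Write $u=U(\lambda,p)=\sum_i\pi_iy_i$ as a convex combination, and suppose that $\pi_j>0$ for some $j>k$. Then $y_k-y_j$ is a feasible direction at $u$. It involves only frame vectors of index at least $k$, so it is orthogonal to $\lambda$. Optimality of $u$ implies

$$(1+p)\langle u,y_j-y_k\rangle+\gamma_k-\gamma_j\le0.\tag{16}$$

If $k\le n$, both $u$ and $y_j-y_k$ have nonnegative coordinates in the frame, and both have a positive coordinate along $e_j$. Since $\gamma_k\ge\gamma_j$, this contradicts (16).

If $k>n$, then $y_j-y_k=\xi_je_j-\xi_ke_k$, and

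$$\langle u,y_j-y_k\rangle=\pi_j\xi_j^2-\pi_k\xi_k^2>-\xi_k^2.$$

But $\gamma_k-\gamma_j\ge m^2\xi_k^2\ge(1+p)\xi_k^2$, which again contradicts (16). □

The first case holds for every penalty. The cap is used only in the second.

### 4.2. The Exact Worst-Case Error

**Theorem 2.** *Let $N\ge1$, $M\ge0$, $\tau\in[0,\infty]$ and $\epsilon\in(0,1)$. For every $(N,M,\tau)$-method there is a problem in dimension $3N+M+2$, satisfying Assumption 1, on which*

$$\|\hat u-u^\star\|\ge(1-\epsilon)\frac{\sqrt\rho\,R}{\sigma\beta_N}.$$

*The matrices $A$ and $B$ can be taken to be multiples of the identity.*

*Proof.* Normalize to $\sigma=\rho=1$. By Lemma 3, we can fix $\xi_1$ so large that $\|\lambda^\star\|\le\beta_N/(1-\epsilon)$. Multiplying $K$ and $c$ by a positive constant multiplies $u^\star$ and $\lambda^\star$ by that constant, and Lemma 4 holds for the scaled vertices. It therefore suffices to take $R=\|\lambda^\star\|$ and prove that $\|\hat u-u^\star\|\ge1$.

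We choose the frame while the method runs. When the $k$th $u$-step is requested, choose $e_k$, and also $e'_k$ if $k\le n$. Make them orthogonal to the earlier frame vectors and to every argument $\lambda$ submitted so far, including the current one. Answer with the minimizer of the $u$-subproblem over $\operatorname{conv}\{y_1,\dots,y_k\}$. This point depends only on the frame vectors already chosen, because $\langle c,y_i\rangle=\gamma_i$.

If a $v$-step is requested after $k$ $u$-steps, answer with the projection of $-\lambda/q$ onto $\operatorname{span}\{f_1,\dots,f_k\}$. In both cases, the function value at the answer is also determined by the vectors already chosen.

When the method stops, choose the remaining frame vectors, including $e_{N+1}$, orthogonal to the earlier frame vectors, to all submitted arguments and to $\hat u$. There are at most $2N+1$ frame vectors, $N+M$ arguments and one output, so the stated dimension suffices.

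Every answer is correct for the completed problem (14). For $u$-steps this is Lemma 4. For $v$-steps it holds because the generators of $C$ are mutually orthogonal, and those chosen later are orthogonal to the argument. The method is deterministic, so it outputs $\hat u$ on this problem. Finally,

$$\|\hat u-u^\star\|\ge\langle u^\star-\hat u,e_{N+1}\rangle=1.\qquad\square$$

Theorems 1 and 2 together give the exact value.

**Corollary 1.** *For $M\ge N\ge1$,*

$$\min_{(N,M,\tau)\text{-methods}}\ \ \sup_{\text{problems}}\ \|\hat u-u^\star\|=\frac{\sqrt\rho\,R}{\sigma\beta_N},$$

*where the supremum is over problems of all dimensions that satisfy Assumption 1. Moreover:*

1. *If $\tau=0$, then $\beta_N=2\alpha_N$, where $\alpha_N$ is the sequence in Algorithm 1.*
2. *For fixed $\tau$, $\beta_N\sim N\min\{\sqrt{1+\tau\rho/\sigma},\,2\}$.*
3. *Always $\beta_N\le2N$, with equality if and only if $\tau\rho/\sigma\ge(2-1/N)^2-1$. Equality holds for every $N$ if and only if $\tau\ge3\sigma/\rho$.*

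*Proof.* For $\tau=0$ we have $m_k=1$, so $\beta_k/2$ satisfies the recursion for $\alpha_k$. The second statement is Lemma 1(4). The third follows from Lemma 1(2), because $\beta_N$ is strictly increasing in each of $m_1,\dots,m_N$. □

### 4.3. Strongly Convex Quadratic G

The Fast ADMM theorem of [1] assumes that $G$ is a strongly convex quadratic. This assumption by itself does not lower (3).

**Corollary 2.** *Corollary 1 remains true if $G$ is required to be a strongly convex quadratic, with no uniform bounds on its curvature.*

*Proof.* In (14), replace $G$ by

$$G_\theta(v)=\frac1{2\theta}\|v-\Pi_Cv\|^2+\frac{\theta^2}2\|v\|^2,\qquad\theta>0.$$

A $v$-step now returns a known linear combination of $\lambda$ and $\Pi_C\lambda$. The adaptive choice of frame therefore still works, and it makes $\hat u$ orthogonal to $e_{N+1}$.

Let $u_\theta$ be the new solution, and put $\nu=-(u_\theta-\Pi_Cu_\theta)/\theta$. The new multiplier is $\lambda_\theta=\nu-\theta^2u_\theta$. Strong monotonicity of $\partial H$ gives

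$$\|u_\theta-u^\star\|^2\le\langle\lambda_\theta-\lambda^\star,u_\theta-u^\star\rangle.$$

Since $\nu-\lambda^\star\perp C$ and $u^\star\in C$, this becomes

$$\|u_\theta-u^\star\|^2+\theta\langle\nu-\lambda^\star,\nu\rangle\le-\theta^2\langle u_\theta,u_\theta-u^\star\rangle\le\tfrac14\theta^2\|u^\star\|^2.$$

We have $\langle\nu-\lambda^\star,\nu\rangle\ge\|\nu\|(\|\nu\|-\|\lambda^\star\|)\ge-\frac14\|\lambda^\star\|^2$. It follows that $u_\theta\to u^\star$ and $\limsup\|\lambda_\theta\|\le\|\lambda^\star\|$ as $\theta\to0$.

The error is at least $\langle u_\theta,e_{N+1}\rangle$, which tends to 1. Neither this number nor $\|\lambda_\theta\|$ depends on the frame, so $\theta$ and the scale can be fixed before the method runs. □

## 5. Worst-Case Behavior of Fast AMA

The constant 2 in Table 1 is not an artifact of the analysis. A scalar problem already produces it.

**Theorem 3.** *Fix a stepsize $0<q\le\sigma/\rho$. For each $N\ge3$ there is a problem satisfying Assumption 1 such that, as $N\to\infty$, the $N$th primal iterate of Algorithm 1 obeys*

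$$\|u_N-u^\star\|=(2+o(1))\frac{\sqrt\rho\,R}{\sigma N}.$$

*Proof.* Let $\sigma=\rho=1$. Take $H(u)=\frac12u^2+\iota_{[-\varepsilon,\infty)}(u)$, $G=\iota_{\{0\}}$, the constraint $u-v=0$, and $\lambda_0=-R$. Then $u^\star=\lambda^\star=0$, and

$$u_k=\max\{\hat\lambda_k,-\varepsilon\},\qquad\lambda_k=\hat\lambda_k-qu_k.$$

Define $\delta_1=1$ and $\delta_{k+1}=1+(\alpha_k-1)\delta_k/\alpha_{k+1}$. As long as $u_1=\dots=u_k=-\varepsilon$, induction gives

$$\lambda_k-\lambda_{k-1}=q\varepsilon\delta_k,\qquad\hat\lambda_{k+1}-\hat\lambda_k=q\varepsilon\delta_{k+1}.$$

Choose $\varepsilon=R/(1+q\sum_{k=2}^{N-1}\delta_k)$. Then $\hat\lambda_k\le-\varepsilon$ for $k\le N-1$, with equality at $k=N-1$. Hence

$$u_N=\frac{R\,(q\delta_N-1)}{1+q\sum_{k=2}^{N-1}\delta_k}.$$

For $k\ge2$, the identity $\alpha_k(\alpha_k-1)=\alpha_{k-1}^2$ gives

$$\alpha_{k+1}\alpha_k^2\delta_{k+1}=\alpha_k\alpha_{k-1}^2\delta_k+\alpha_{k+1}\alpha_k^2.$$

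Summing and using $\alpha_k\sim k/2$, we find $\delta_k\sim k/4$. Thus $u_N\sim R(N/4)/(N^2/8)=2R/N$. □

With $\tau=0$, Algorithm 2 solves one unaugmented $u$-subproblem and one augmented $v$-subproblem per iteration, just as Fast AMA does. It reaches a given worst-case primal accuracy in asymptotically half as many iterations.

## 6. Relation to Other Methods

**Unrestricted penalties.** Accelerated methods that reach primal error $O(1/N)$ by letting the proximal weight on the strongly convex term grow include those of Chambolle and Pock [8] and Xu [9]. Ouyang and Xu [10] proved lower bounds of this order in a first-order oracle model. The closest work at this end of the range is by Chari, Jang, Ryu and Açıkmeşe [11], whose fast Douglas–Rachford method has the optimal leading constant when both proximal maps are available with arbitrary stepsizes. We claim no novelty for the asymptotic constant $1/2$ at $\tau=\infty$. What we add is the exact value for every cap, including AMA, and the saturation at $3\sigma/\rho$. Exact rates for unaccelerated ADMM are studied in [12].

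**The algorithm.** For $\tau=0$, the multiplier recursion in Algorithm 2 is a proximal version of OGM [6]. It is closely related to the Prox-ITEM method [13] in the limit of vanishing strong convexity. The primal output (6) is what converts this recursion into the constant 1 of Table 1. For $\tau>0$, the multiplier $z_k$ is updated twice per iteration, as in the symmetric method of Goldfarb, Ma and Scheinberg [14].

**The lower bound.** Problem (14) joins two known constructions. The vertices with $k\le n$ form an alternating chain, of the kind used against proximal oracles by Woodworth and Srebro [15]. Those with $k>n$ adapt, in conjugate form, Drori's construction for smooth minimization [7]. The adaptive choice of frame goes back to Nemirovsky and Yudin [16].

**Limits of the results.** Theorem 2 concerns deterministic methods, and its dimension grows with the number of steps. Algorithm 2 uses a growing penalty in the $v$-step, and we do not know whether (3) can be attained if that penalty is also capped. Optimality is proved for the distance to $u^\star$, and not for the dual objective or the residuals.

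The preprints [11] and [13] are credited from memory, and no proof above depends on them.
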